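# A SHORT PROOF OF DUALITY FOR A PROGRAMMING PROBLEM WITH AN $L_p$ NORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mond and Schechter proved two duality theorems for minimizing a differentiable convex function plus $\|Sx\|_p$ subject to $g(x)\ge 0$, with $g$ differentiable and concave. Strong duality holds under a constraint qualification, and converse duality holds when the Hessian of the Lagrangian is non-singular. We derive both, under the original hypotheses, from one elementary argument in which a function is minimized over a ball. Applied to the given problem, the argument yields converse duality. Applied to an auxiliary problem whose Hessian is the identity, it yields strong duality. No separation, transposition, multiplier or implicit function theorem is used. The proofs also cover $p=1$.

## Introduction

This note concerns the pair of problems

$$(P)\qquad \text{Minimize } F(x)=f(x)+\|Sx\|_p\quad\text{subject to } g(x)\ge 0,$$

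$$(D)\qquad \text{Maximize } G(y,u,v)=f(u)-y'g(u)+u'[\nabla y'g(u)-\nabla f(u)]$$
$$\text{subject to } \nabla y'g(u)=\nabla f(u)+S'v,\qquad y\ge 0,\qquad \|v\|_q\le 1 .$$

Throughout, $f:R^n\to R$ and $g:R^n\to R^m$ are differentiable, $S$ is a $k\times n$ matrix, $1\le p\le\infty$ and $1/p+1/q=1$. A prime on a vector or matrix denotes the transpose.

For $f$ convex, $g$ concave and $p>1$, Mond and Schechter [9] showed that a solution of $(P)$ satisfying a constraint qualification gives a solution of $(D)$. They also showed that a solution of $(D)$ with a non-singular Hessian gives a solution of $(P)$. Their proof of the first statement uses the Kuhn–Tucker theorem if $Sx_0\neq0$ at the solution $x_0$, and the solvability theorem of [12] if $Sx_0=0$. For the second they apply the Fritz John theorem with equality constraints to $(D)$, as in [1], and analyse the multipliers by cases. Subgradient calculus gives more general results and removes the distinction between $Sx_0=0$ and $Sx_0\ne 0$ (see [13], and also [2]), but it rests on separation theorems.

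Here the mechanism behind converse duality is established first, and strong duality is deduced from it. The multipliers for $(P)$ are obtained by solving the dual of a linearized problem with a quadratic term added. Thus one argument does the work of all three theorems quoted above, and neither the gradient nor the subdifferential of the norm is computed. We assume only Hölder's inequality, elementary calculus and convexity, and the attainment of extrema on compact sets.

The ingredients are classical. Passing from a unique minimizer to a saddle point by perturbing the other variable is the idea of Shiffman's proof of the minimax theorem, presented in Karlin [4]; see [11] for later results of this kind. Converse duality under strict convexity goes back to Mangasarian [5], and its connection with minimax theorems is developed in [6]. The added quadratic term is Moreau's proximal device [10]. When $S=0$ our auxiliary dual is the nearest point problem familiar from proofs of Farkas' lemma, such as [3]. What is offered here is the reduction of the results of [9] to the single short argument of Section 1. The theorems of Sections 3 and 4 carry the same numbers as their counterparts in [9].

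## 1. The saddle point theorem

Hölder's inequality and its case of equality give

$$\|\xi\|_p=\max\{v'\xi \mid \|v\|_q\le1\}. \tag{1}$$

For $\xi\ne0$ and $1<p<\infty$ the maximum is attained at $v_i=(\operatorname{sgn}\xi_i)(|\xi_i|/\|\xi\|_p)^{p-1}$. For $p=1$ take $v_i=\operatorname{sgn}\xi_i$, and for $p=\infty$ take a suitable signed coordinate vector.

Let $W$ be the convex set of pairs $w=(y,v)$ with $y\ge0$ and $\|v\|_q\le1$, and put

$$L(x,w)=f(x)-y'g(x)+v'Sx .$$

The equality constraint of $(D)$ says that $\nabla_xL(u,w)=0$, and when it holds, $G(y,u,v)=L(u,w)$. So $(D)$ is the problem

$$\text{Maximize } L(u,w)\quad\text{subject to } w\in W,\quad \nabla_xL(u,w)=0 .$$

The next theorem requires no convexity of $f$ or concavity of $g$.

THEOREM 1.1. *Let $(y_0,u_0,v_0)$ be optimal for $(D)$, and write $w_0=(y_0,v_0)$. If $u_0$ is the unique minimizer of $L(\cdot,w_0)$ on $R^n$, then*

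$$g(u_0)\ge0,\qquad y_0'g(u_0)=0,\qquad v_0'Su_0=\|Su_0\|_p. \tag{2}$$

PROOF. We claim that $w_0$ maximizes $L(u_0,\cdot)$ on $W$. Otherwise there is a $w_1\in W$ such that $h(x)=L(x,w_1)-L(x,w_0)$ is positive at $u_0$, and hence on a closed ball $U$ of positive radius centred at $u_0$. By uniqueness and compactness there is a $\delta>0$ with $L(x,w_0)\ge L(u_0,w_0)+\delta$ on the boundary of $U$. Choose $0<t\le1$ with $th(u_0)<\delta$, and put $w=(1-t)w_0+tw_1\in W$. The function

$$L(x,w)=L(x,w_0)+th(x)$$

is smaller at $u_0$ than at any boundary point of $U$. Its minimum over $U$ is therefore attained at an interior point $u$, where $\nabla_xL(u,w)=0$. Thus $(u,w)$ is feasible for $(D)$, and

$$L(u,w)=L(u,w_0)+th(u)>L(u_0,w_0).$$

This contradicts optimality and proves the claim.

By the claim, $v_0$ maximizes $v'Su_0$ over $\|v\|_q\le 1$, so (1) gives the last relation in (2). Also $y'g(u_0)\ge y_0'g(u_0)$ for all $y\ge0$. Taking for $y$ the sum of $y_0$ and a coordinate vector gives $g(u_0)\ge0$. Taking $y=0$ then gives $y_0'g(u_0)=0$. ∎

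## 2. Notation and preliminaries

We write $|z|$ for the Euclidean norm. Given a feasible point $x_0$ of $(P)$, put $c=\nabla f(x_0)$. Let $A$ be the $m\times n$ matrix whose $i$th row is $[\nabla g_i(x_0)]'$ if $g_i(x_0)=0$, and is zero otherwise.

Since a norm is convex, the quotient $t^{-1}(\|S(x_0+tz)\|_p-\|Sx_0\|_p)$ is non-decreasing and bounded below for $t>0$. Hence the one-sided directional derivative $F'(x_0;z)$ exists, and comparison with $t=1$ gives

$$F'(x_0;z)\le c'z+\|S(x_0+z)\|_p-\|Sx_0\|_p. \tag{3}$$

The constraint qualification of [9] is that the set

$$Z_0=\{z\mid Az\ge0,\ F'(x_0;z)<0\}$$

be empty.

We need one well known fact, for which we include the usual Carathéodory argument. Variants and references may be found in [3].

LEMMA 2.1. *The cone $K=\{A'y\mid y\ge0\}$ is closed.*

PROOF. Write a point of $K$ as $A'y$, where $y\ge0$ has as few positive entries as possible. The rows of $A$ with $y_i>0$ are linearly independent. For otherwise $A'd=0$ for some $d$ which vanishes wherever $y$ does and has a positive entry, and then $y-td$ with $t=\min\{y_i/d_i\mid d_i>0\}$ is a non-negative representation with fewer positive entries. So $K$ is a finite union of cones with linearly independent generators. Each is closed, being the image of an orthant under an injective linear map. ∎

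## 3. Necessary and sufficient conditions

THEOREM 3.1. *Let $x_0$ be feasible for $(P)$, with $Z_0$ empty. Then there are $y\ge0$ and $v$ with $\|v\|_q\le1$ such that*

$$\nabla y'g(x_0)=\nabla f(x_0)+S'v,\qquad y'g(x_0)=0,\qquad v'Sx_0=\|Sx_0\|_p. \tag{4}$$

PROOF. Write $z=x-x_0$ and form the following instance of $(P)$:

$$\text{Minimize } c'z+\tfrac12|z|^2+\|Sx\|_p\quad\text{subject to } Az\ge0 .$$

Its Lagrangian is

$$\tfrac12|z|^2+z'(c+S'v-A'y)+v'Sx_0.$$

For each $(y,v)$ this has exactly one stationary point, which is its unique minimizer, namely

$$z=A'y-c-S'v. \tag{5}$$

The value there is $v'Sx_0-\frac12|z|^2$. The dual problem therefore amounts to maximizing $v'Sx_0-\frac12|z|^2$ over the non-empty set

$$\{(z,v)\mid \|v\|_q\le1,\ z+c+S'v\in K\}.$$

This set is closed by Lemma 2.1. On it $v$ is bounded, and the objective tends to $-\infty$ as $|z|\to\infty$. Hence the dual has an optimal solution $(y,x_0+z,v)$, and Theorem 1.1 gives

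$$Az\ge0,\qquad y'Az=0,\qquad v'S(x_0+z)=\|S(x_0+z)\|_p. \tag{6}$$

Since $Az\ge 0$ and $Z_0$ is empty,

$$
\begin{aligned}
0\le F'(x_0;z)&\le c'z+\|S(x_0+z)\|_p-\|Sx_0\|_p &&\text{(by (3))}\\
&\le c'z+v'Sz &&\text{(by (6) and (1))}\\
&=y'Az-|z|^2=-|z|^2 &&\text{(by (5) and (6)).}
\end{aligned}
$$

Thus $z=0$, and (5) and (6) give $A'y=c+S'v$ and $v'Sx_0=\|Sx_0\|_p$. Replace $y_i$ by $0$ whenever $g_i(x_0)>0$. This leaves $A'y$ unchanged, and (4) follows. ∎

The transposition theorem of [9] is the case $f(x)=c'x$, $g(x)=Ax$, $x_0=0$, with $A$ and $c$ arbitrary. There $F'(0;z)=c'z+\|Sz\|_p$. If this is non-negative whenever $Az\ge0$, Theorem 3.1 gives $A'y=c+S'v$ for some $(y,v)\in W$. The reverse implication follows from $c'z+\|Sz\|_p\ge c'z+v'Sz=y'Az$.

Now let $f$ be convex and $g$ concave, so that $L(\cdot,w)$ is convex for every $w\in W$. If $x$ is feasible for $(P)$ and $(u,w)$ is feasible for $(D)$, then

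$$L(u,w)\le L(x,w)\le F(x). \tag{7}$$

The first inequality holds because a stationary point of a convex function is a minimizer. The second follows from $y'g(x)\ge0$ and (1).

THEOREM 3.2. *Let $f$ be convex and $g$ concave. A feasible point $x_0$ which satisfies (4) for some $w=(y,v)\in W$ is optimal for $(P)$.*

PROOF. By (4), $(x_0,w)$ is feasible for $(D)$ and $L(x_0,w)=F(x_0)$. Apply (7) with $u=x_0$. ∎

## 4. Duality

In this section, as in Section 4 of [9], $f$ is convex and $g$ is concave.

THEOREM 4.1. (*Weak Duality*) *The inequality $G(y,u,v)\le F(x)$ holds for all feasible points $x$ of $(P)$ and $(y,u,v)$ of $(D)$.*

PROOF. This is (7). ∎

THEOREM 4.2. (*Strong Duality*) *Let $x_0$ be optimal for $(P)$, with $Z_0$ empty. Then $(D)$ has an optimal solution $(y,x_0,v)$, and $G(y,x_0,v)=F(x_0)$.*

PROOF. Take $y$ and $v$ from Theorem 3.1. By (4), $(y,x_0,v)$ is feasible for $(D)$ with value $F(x_0)$. It is optimal by Theorem 4.1. ∎

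THEOREM 4.3. (*Converse Duality*) *Let $(y_0,u_0,v_0)$ be optimal for $(D)$, and suppose that the matrix of second partial derivatives $H=\nabla^2f(u_0)-\nabla^2y_0'g(u_0)$ exists and is non-singular. Then $u_0$ is optimal for $(P)$, and $F(u_0)=G(y_0,u_0,v_0)$.*

PROOF. Put $w_0=(y_0,v_0)$ and $\varphi(x)=L(x,w_0)$. This function is convex and $\nabla\varphi(u_0)=0$, so $u_0$ minimizes it. If $u$ is any minimizer, then for all $x$

$$(u-x)'\nabla\varphi(x)\le\varphi(u)-\varphi(x)\le0 .$$

The left side is zero at $x=u_0$, so it has a maximum there, and its partial derivatives vanish. This says that $H(u-u_0)=0$, whence $u=u_0$.

Theorem 1.1 now applies. By (2), $u_0$ is feasible for $(P)$ and $F(u_0)=L(u_0,w_0)=G(y_0,u_0,v_0)$. It is optimal by Theorem 4.1. ∎

Second derivatives were needed only at $u_0$, and only to show that $L(\cdot,w_0)$ has a unique minimizer. That uniqueness may therefore replace the hypothesis on $H$. It cannot simply be dropped: for $f(x)=g(x)=x$ on $R$ and $S=0$, the point $(y,u,v)=(1,-1,0)$ is optimal for $(D)$, but $-1$ is infeasible for $(P)$.

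The norm entered only through (1). The proofs therefore remain valid if the ball $\|v\|_q\le1$ is replaced by any non-empty compact convex set, and $\|\cdot\|_p$ by its support function.

Finally, as observed in [9], the dual pair of Mond [8] is the case $p=2$, $B=S'S$, in which $\|Sx\|_2=(x'Bx)^{1/2}$. Projecting $v$ orthogonally onto the range of $S$ preserves $S'v$ and does not increase $|v|$. Hence

$$\{S'v\mid |v|\le1\}=\{B\zeta\mid \zeta'B\zeta\le1\},$$

which puts the constraints of $(D)$ into the form used in [8]. For $S=0$, Theorems 4.2 and 4.3 reduce to the classical duality theorem of Wolfe and its converse due to Hanson and Huard, for which see [7, Chapter 8].
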